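# A SQUARE-ROOT THRESHOLD FOR THE SINGLE-LOOP PARAMETERIZED THREE-OPERATOR SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized three-operator splitting algorithm reaches the least norm zero of a sum of monotone operators through two limits: it is run to convergence for a fixed $\alpha<2$, and then $\alpha$ tends to $2$. We determine how fast $\alpha=\alpha_k$ may increase within a single run. We assume a strong relative interior condition and use a constant stepsize and relaxation parameter. In finite dimensions, the least norm zero is found for every problem if and only if $\sum_k(2-\alpha_k)=\infty$. In infinite dimensions, if $2-\alpha_k$ changes by a relative amount $O(1/k)$ per step, it is found for every problem if and only if $\sqrt k\,(2-\alpha_k)\to\infty$. When the series diverges but this condition fails, the shadow sequence may have no weak limit, although it lies in a plane. For the same class of parameters with a divergent series, we also obtain the exact worst-case order of the distance to the Tikhonov curve.

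**Keywords.** Least norm solution; Maximally monotone operator; Splitting algorithm; Strong convergence; Tikhonov regularization.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $I$ is its identity operator. We write $Fix$, $Zer$, $\operatorname{dom}$, $\operatorname{Ran}$ and $\operatorname{Graph}$ for the fixed points, zeros, domain, range and graph of an operator. An operator $A:H\to2^H$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is maximally monotone if it also has no proper monotone extension. Its resolvent $J_A=(I+A)^{-1}$ is then nonexpansive on $H$. An operator $C:H\to H$ is $\beta$-cocoercive, where $\beta>0$, if
$$\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2,\quad\forall x,y\in H.$$
For a nonempty closed convex set $D$, the projector, indicator function and normal cone are denoted by $P_D$, $\iota_D$ and $N_D$.

Given maximally monotone $A,B$ and a cocoercive $C$, we seek the element $p$ of least norm among the solutions of
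$$0\in Ax+Bx+Cx.\tag{1.1}$$

In 2017, Davis and Yin [11] introduced the three-operator splitting algorithm for (1.1). For $C=0$, it is the Douglas–Rachford algorithm. That method converges weakly [18], but not always strongly [6, 7], and its limit need not be $p$.

Wang and Wang [19] inserted a parameter $\alpha<2$ into the Douglas–Rachford algorithm in order to approximate $p$. In 2021, Zhang and Chen [21] extended this device to three operators by the scheme
$$\begin{cases}x_k=J_{\gamma B}z_k,\\ y_k=J_{\gamma A}\{[2-\gamma(2-\alpha)]x_k-z_k-\gamma Cx_k\},\\ z_{k+1}=z_k+\lambda_k(y_k-x_k).\end{cases}\tag{1.2}$$
Its shadow sequence $\{x_k\}$ approaches the zero of $A+B+C+(2-\alpha)I$. They recover $p$ in [21, Theorem 3.2] by letting first $k\to\infty$ and then $\alpha\to2$. A computation has to merge these two limits, which raises the following question.

*How fast may $\alpha=\alpha_k$ tend to $2$ in (1.2) if $\{x_k\}$ is to converge to $p$?*

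Letting a Tikhonov parameter vanish along the iteration is a classical idea; see, e.g., [15, 20]. For monotone parameters, the usual requirement is that their sum diverge. In 2019, Boţ, Csetnek and Meier [4] proved strong convergence under this requirement for a Douglas–Rachford algorithm that shrinks the whole variable $z_k$. Their limit is the shadow of the least norm *fixed point*, which can differ from $p$ (Example 5.2). For continuous flows, Cominetti, Peypouquet and Sorin [9] proved strong convergence for nonintegrable vanishing parameters of bounded variation, and gave a counterexample with unbounded variation.

Scheme (1.2) regularizes only the shadow $x_k$. The dual variable $z_k-x_k$ is left free, so the contraction behind these results is lost. The scheme is closer to hierarchical methods whose upper level is not strongly monotone. There, convergence of the iterates is typically obtained under a condition tying the parameters to the geometry of the lower level [2, 3, 8].

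Motivated by this gap, we give conditions on the parameters alone. Under the hypotheses of Section 3, a divergent sum suffices in finite dimensions (Theorem 3.1). In infinite dimensions it does not even give weak convergence. For regular parameters, in the sense of (3.1) below, the exact condition is
$$\sqrt k\,(2-\alpha_k)\to\infty$$
(Theorem 4.2). Its necessity holds without regularity. Thus the customary choice $2-\alpha_k\sim c/k$ can fail, and so can $2-\alpha_k\sim c/\sqrt k$, however large $c$ is.

Section 2 collects the known facts that we use. Section 3 presents the algorithm and proves its convergence. Section 4 constructs the counterexample and derives the threshold. Section 5 gives two examples.

## 2. PRELIMINARIES

The following four results are standard.

**Lemma 2.1.** [1] *Let $A,B$ be maximally monotone. If $\bigcup_{t>0}t(\operatorname{dom}A-\operatorname{dom}B)$ is a closed linear subspace, then $A+B$ is maximally monotone. This applies, in particular, when $\operatorname{dom}B=H$.*

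**Lemma 2.2.** [1] *Let $M$ be maximally monotone with $Zer(M)\ne\emptyset$. Then $M$ has a unique zero $p$ of least norm. For $\varepsilon>0$, the operator $M+\varepsilon I$ has a unique zero $p_\varepsilon$. Moreover, $\|p_\varepsilon\|\le\|p\|$, and $p_\varepsilon\to p$ strongly as $\varepsilon\downarrow0$.*

**Lemma 2.3.** [5] *Let $M$ be maximally monotone and $q_0\in H$. If $\langle m,q-q_0\rangle/\|q\|\to\infty$ as $\|q\|\to\infty$ with $m\in Mq$, then $\operatorname{Ran}M=H$.*

**Lemma 2.4.** [1] *Let $F$ be proper, convex and lower semicontinuous, and let $\chi:H\to\mathbb R$ be convex and $L$-Lipschitz. Then $\partial F$ is maximally monotone, $\partial(F+\chi)=\partial F+\partial\chi$, and each $\partial\chi(q)$ is a nonempty set of vectors of norm at most $L$.*

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

**3.1. The single-loop algorithm.** We work under three hypotheses.

Condition (i) $A$ and $B$ are maximally monotone, and $W:=\bigcup_{t>0}t(\operatorname{dom}A-\operatorname{dom}B)$ is a closed linear subspace.

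Condition (ii) $C$ is $\beta$-cocoercive and $Zer(A+B+C)\neq\emptyset$.

Condition (iii) $\gamma>0$, $\lambda>0$ and $\mu:=2-\frac{\gamma}{2\beta}-\lambda>0$. The numbers $\varepsilon_k:=\gamma(2-\alpha_k)$ lie in $(0,\mu/4]$, are nonincreasing, and tend to $0$.

**Algorithm 3.1. Initialization:** Choose $z_0\in H$ and parameters satisfying Condition (iii).

**Iterative steps:** For $k=0,1,\dots$, do the following.

**Step 1.** Set $x_k=J_{\gamma B}z_k$.

**Step 2.** Set $y_k=J_{\gamma A}\{(2-\varepsilon_k)x_k-z_k-\gamma Cx_k\}$.

**Step 3.** Set $z_{k+1}=z_k+\lambda(y_k-x_k)$.

We call the parameters *regular* if
$$\sup_{k\ge1}\;k\Big(\frac{\varepsilon_k}{\varepsilon_{k+1}}-1\Big)<\infty.\tag{3.1}$$

**Remark 3.1.** In finite dimensions, the requirement on $W$ follows from the hypothesis $0\in\operatorname{ri}(\operatorname{dom}A-\operatorname{dom}B)$ of [19, 21]. In general it is the strong relative interior condition. The range of $\gamma$ and $\lambda$ is that of [12, 13]. The bound $\varepsilon_k\le\mu/4$ restricts only finitely many terms, and it gives $\varepsilon_k<1/2$ and $\lambda\varepsilon_k<1$.

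By Lemma 2.1, $\gamma(A+B+C)$ is maximally monotone. We let $p$ and $p_\varepsilon$ be the points that Lemma 2.2 associates with it.

For $z\in H$ and $\varepsilon\ge0$, put
$$x=J_{\gamma B}z,\quad y=J_{\gamma A}\{(2-\varepsilon)x-z-\gamma Cx\},\quad r=R_\varepsilon z:=x-y,\quad T_\varepsilon:=I-R_\varepsilon.$$
The algorithm is then $z_{k+1}=z_k-\lambda r_k$, where $r_k=R_{\varepsilon_k}z_k$. The vectors $u=z-x$ and $v=(2-\varepsilon)x-z-\gamma Cx-y$ satisfy
$$u\in\gamma Bx,\qquad v\in\gamma Ay,\qquad u+v+\gamma Cx+\varepsilon x=r.\tag{3.2}$$
Conversely, (3.2) with $y=x$ and $r=0$ implies $x+u\in Fix(T_\varepsilon)$. Hence, as in [21, Lemma 3.2],
$$J_{\gamma B}(Fix(T_\varepsilon))=Zer[\gamma(A+B+C)+\varepsilon I].$$

The next lemma adapts the averagedness estimate of [11, 12] to two different parameters.

**Lemma 3.1.** *Let $z,z'\in H$ and $\varepsilon,\varepsilon'\in[0,\mu/4]$. Write $\Delta z=z-z'$, and similarly for the associated quantities.*

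(1) *We have*
$$\langle\Delta z,\Delta r\rangle\ge\tfrac{\lambda+\mu}{2}\|\Delta r\|^2+\langle\Delta y,\varepsilon x-\varepsilon'x'\rangle.\tag{3.3}$$

(2) *If $\varepsilon=\varepsilon'$, then*
$$\|\Delta z-\lambda\Delta r\|^2\le\|\Delta z\|^2-\tfrac{\lambda\mu}{2}\|\Delta r\|^2.\tag{3.4}$$

(3) *If $z=z'-\lambda r'$ and $\varepsilon>0$, then*
$$\|r\|^2\le\|r'\|^2+\frac{(\varepsilon-\varepsilon')^2}{\lambda\varepsilon}\|x'\|^2.\tag{3.5}$$
*If $z=z'-\lambda r'$ and $\varepsilon=\varepsilon'=0$, then $\|r\|\le\|r'\|$.*

*Proof.* (1) Put $d=\varepsilon x-\varepsilon'x'$ and $\Delta C=Cx-Cx'$. By monotonicity, (3.2) and the identity $\Delta u+\Delta y=\Delta z-\Delta r$,
$$0\le\langle\Delta x,\Delta u\rangle+\langle\Delta y,\Delta v\rangle=\langle\Delta r,\Delta z-\Delta r\rangle-\langle\Delta y,\gamma\Delta C+d\rangle.$$
Cocoercivity gives
$$\langle\Delta y,\Delta C\rangle\ge\beta\|\Delta C\|^2-\langle\Delta r,\Delta C\rangle\ge-\frac{\|\Delta r\|^2}{4\beta}.$$
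Since $1-\gamma/(4\beta)=(\lambda+\mu)/2$, we obtain (3.3).

(2) Here $\langle\Delta y,d\rangle=\varepsilon\langle\Delta y,\Delta y+\Delta r\rangle\ge-\varepsilon\|\Delta r\|^2/4$. Expand the left side of (3.4) and use (3.3).

(3) Inserting $\Delta z=-\lambda r'$ into (3.3) yields
$$\lambda(\|r\|^2-\|r'\|^2)\le-\mu\|\Delta r\|^2-2\langle\Delta y,d\rangle.$$
This settles the case $\varepsilon=\varepsilon'=0$. If $\varepsilon>0$, write $d=\varepsilon\Delta y+\varepsilon\Delta r+(\varepsilon-\varepsilon')x'$. Then
$$-2\langle\Delta y,d\rangle\le\frac{\|\varepsilon\Delta r+(\varepsilon-\varepsilon')x'\|^2}{2\varepsilon}\le\varepsilon\|\Delta r\|^2+\frac{(\varepsilon-\varepsilon')^2}{\varepsilon}\|x'\|^2,$$
and (3.5) follows. $\square$

Let $Z=\{z\in Fix(T_0):J_{\gamma B}z=p\}$, which is nonempty and closed. For $z^*\in Z$, inequality (3.3) with $z'=z^*$ and $\varepsilon'=0$ gives
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\lambda\mu\|r_k\|^2-2\lambda\varepsilon_k\langle y_k-p,x_k\rangle.\tag{3.6}$$

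**Lemma 3.2.** (Boundedness) *Under Conditions (i)–(iii), the sequence $\{z_k\}$ is bounded. Moreover, there is a bounded family $\bar z_\varepsilon\in Fix(T_\varepsilon)$, $0<\varepsilon\le\varepsilon_0$.*

*Proof.* We first prove a claim. Suppose that $u_n\in\gamma Bx_n$ and $v_n\in\gamma Ay_n$, that $\{x_n\}$ and $\{u_n+v_n\}$ are bounded, and that $x_n-y_n\to0$. Then $\{P_Wu_n\}$ is bounded.

Indeed, fix $a^*\in\gamma Aa$ and $b^*\in\gamma Bb$. Adding $\langle x_n-b,u_n-b^*\rangle\ge0$ and $\langle y_n-a,v_n-a^*\rangle\ge0$, we find a constant $K$, independent of $n$, with
$$\langle u_n,b-a\rangle\le K+\langle u_n,x_n-y_n\rangle\le K+\|P_Wu_n\|\,\|x_n-y_n\|.$$
Every element of $W$ is a positive multiple of some $b-a$. By the uniform boundedness principle, the vectors $P_Wu_n/(1+\|P_Wu_n\|\,\|x_n-y_n\|)$ are bounded. Since $x_n-y_n\to0$, the claim follows.

Fix $z^*\in Z$ and put $d_k=\|z_k-z^*\|^2$. As $x_k=y_k+r_k$, we have
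$$\langle y_k-p,x_k\rangle\ge\tfrac12\|y_k-p\|^2-\|p\|^2-\|r_k\|^2.$$
Thus (3.6) implies
$$d_{k+1}\le d_k-\tfrac{\lambda\mu}{2}\|r_k\|^2-\lambda\varepsilon_k(\|y_k-p\|^2-2\|p\|^2).$$
Along the indices with $d_{k+1}>d_k$, therefore, $y_k$ is bounded and $\|r_k\|^2=O(\varepsilon_k)$. By (3.2) and the claim, $P_Wz_k=P_Wx_k+P_Wu_k$ is bounded along these indices. The component $(I-P_W)z_k$ is constant, because $r_k\in W$. Hence $d_k$ is bounded along these indices. Since always $d_{k+1}\le d_k+2\lambda\varepsilon_0\|p\|^2$, the whole sequence is bounded.

Finally, take $p_\varepsilon+u\in Fix(T_\varepsilon)$, where $u\in\gamma Bp_\varepsilon$. Each of $\operatorname{dom}A$ and $\operatorname{dom}B$ lies in a translate of $W$. By maximality, the values of $A$ and $B$ are invariant under translation by $W^\perp$. Hence $\bar z_\varepsilon=p_\varepsilon+P_Wu$ is also a fixed point. This family is bounded by Lemma 2.2 and the claim. $\square$

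**3.2. Convergence analysis.**

**Theorem 3.1.** *Assume Conditions (i)–(iii), $\dim H<\infty$ and $\sum_k\varepsilon_k=\infty$. Then $\operatorname{dist}(z_k,Z)\to0$, $x_k\to p$ and $y_k\to p$.*

*Proof.* Let $G=I-\lambda R_0$, which is nonexpansive by (3.4). Since $\|R_\varepsilon z-R_0z\|\le\varepsilon\|J_{\gamma B}z\|$, Lemma 3.2 gives $z_{k+m}-G^mz_k\to0$ for each fixed $m$. By Lemma 3.1 (2) and (3),
$$\|R_0G^mz_k\|^2\le\frac{2\|z_k-z^*\|^2}{\lambda\mu(m+1)},\qquad z^*\in Z.$$
As $R_0$ is Lipschitz and $m$ is arbitrary, $R_0z_k\to0$ and $r_k\to0$.

Consequently, all cluster points of $\{z_k\}$ lie in $Fix(T_0)$, and all cluster points of $\{x_k\}$ solve (1.1). Since $p$ is the projection of $0$ onto the solution set, $\liminf_k\langle x_k-p,p\rangle\ge0$. Therefore
$$\langle y_k-p,x_k\rangle\ge\|x_k-p\|^2-o(1).$$

Put $\rho_k=\operatorname{dist}(z_k,Z)$ and fix $\delta>0$. By compactness, there is $c>0$ such that $\langle y_k-p,x_k\rangle\ge c$ for all large $k$ with $\rho_k\ge\delta$. For these $k$, (3.6) with $z^*$ nearest to $z_k$ gives $\rho_{k+1}^2\le\rho_k^2-2\lambda c\varepsilon_k$. Hence $\rho_k<\delta$ infinitely often, and
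$$\rho_{k+1}\le\max\{\rho_k,\ \delta+\lambda\|r_k\|\}$$
for all large $k$. It follows that $\limsup_k\rho_k\le\delta$. So $\rho_k\to0$, and the other assertions follow. $\square$

**Theorem 3.2.** *Assume Conditions (i)–(iii) and (3.1), with $H$ of any dimension. Then*
$$\|x_k-y_k\|=O\Big(\frac1{\sqrt k}\Big),\qquad\|x_k-p_{\varepsilon_k}\|^2=O\Big(\frac1{1+\varepsilon_k\sqrt k}\Big).\tag{3.7}$$
*In particular, if $\sqrt k\,\varepsilon_k\to\infty$, then $\{x_k\}$ and $\{y_k\}$ converge strongly to $p$.*

*Proof.* Below, $K$ denotes constants independent of all indices. Fix $k\ge2$ and put $m=\lfloor k/2\rfloor$. Run a second copy $\{\tilde z_j\}_{j\ge m}$ of the algorithm from $\tilde z_m=\bar z_{\varepsilon_m}$, so that $\tilde r_m=0$. By (3.4) and Lemma 3.2,
$$\|\tilde z_j\|\le K,\qquad\sum_{j\ge m}\|r_j-\tilde r_j\|^2\le K.$$
By (3.1), $\sum_{j\ge m}(\varepsilon_j-\varepsilon_{j+1})^2/\varepsilon_{j+1}\le K/m$. Applying (3.5) to both copies, we get
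$$\|\tilde r_j\|^2\le K/m,\qquad\|r_k\|^2\le\|r_j\|^2+K/m\qquad(m\le j\le k).$$
Some $j\in[m,k]$ satisfies $\|r_j-\tilde r_j\|^2\le K/m$. This proves $\|r_k\|^2\le K/k$.

Now apply (3.3) with $z'=\bar z_{\varepsilon_k}$ and $\varepsilon'=\varepsilon_k$. We obtain
$$\varepsilon_k\|x_k-p_{\varepsilon_k}\|^2\le\langle z_k-\bar z_{\varepsilon_k},r_k\rangle+\varepsilon_k\langle r_k,x_k-p_{\varepsilon_k}\rangle\le K\|r_k\|.$$
Together with boundedness, this gives (3.7). The last assertion follows from Lemma 2.2. $\square$

## 4. THE SHARPNESS OF THE SQUARE-ROOT CONDITION

**4.1. A proximal form of the algorithm.** In this section Condition (iii) is in force. Let $V$ be a closed subspace, $P=P_V$ and $P^\perp=I-P$. For a maximally monotone $M$, an *$M$-orbit* is a sequence satisfying, from some index on,
$$q_k=J_M(z_k-\varepsilon_kPz_k),\qquad z_{k+1}=z_k+\lambda(q_k-z_k).\tag{4.1}$$
The following reduction is based on Spingarn's partial inverse [17].

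**Lemma 4.1.** *Let $M$ be maximally monotone, $Zer(M)\ne\emptyset$ and $P^\perp(\operatorname{Ran}M)=V^\perp$. Put $B=N_V$ and $C=0$, and define $A$ by*
$$\operatorname{Graph}(\gamma A)=\{(Pq-P^\perp m,\;Pm-P^\perp q):m\in Mq\}.$$
*Then Conditions (i) and (ii) hold, with $\operatorname{dom}A-\operatorname{dom}B=H$ and $Zer(A+B)=P(Zer(M))$. Moreover, $T_\varepsilon=J_M(I-\varepsilon P)$, so Algorithm 3.1 is (4.1) with $x_k=Pz_k$.*

*Proof.* The change of variables preserves $\langle q-q',m-m'\rangle$. The two components of a point of $\operatorname{Graph}(\gamma A)$ add up to $(P-P^\perp)(q+m)$, which ranges over $H$. So $A$ is maximally monotone. Also, $\operatorname{dom}A-V=V-P^\perp(\operatorname{Ran}M)=H$.

Given $z$, we have $x=Pz$ and $(2-\varepsilon)x-z=(P-P^\perp)(z-\varepsilon Pz)$. Put $q=J_M(z-\varepsilon Pz)$. Then $y=Pq-P^\perp(z-q)$, so $T_\varepsilon z=z-x+y=q$. In particular, $Fix(T_0)=Zer(M)$, which identifies $Zer(A+B)$. $\square$

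**Lemma 4.2.** (Comparison) *Let $M$ and $\hat M$ be maximally monotone. Let $\{z_k\}$ be an $M$-orbit and $\{\hat z_k\}$ an $\hat M$-orbit, with resolvent points $q_k$ and $\hat q_k$.*

(1) *If $M=\hat M+G$ and $v_k\in G\hat q_k$, then*
$$\|z_{k+1}-\hat z_{k+1}\|\le\|z_k-\hat z_k\|+\lambda\|v_k\|.$$

(2) *If $M=\hat M+\partial\chi$, where $\chi\ge0$ is convex and Lipschitz, then*
$$\|z_{k+1}-\hat z_{k+1}\|^2\le\|z_k-\hat z_k\|^2+2\lambda\chi(\hat q_k),\qquad\|q_k-\hat q_k\|^2\le\|z_k-\hat z_k\|^2+2\chi(\hat q_k).$$

*Proof.* Write $\Delta z=z_k-\hat z_k$ and $\Delta r=\Delta z-(q_k-\hat q_k)$. In case (2), monotonicity of $\hat M$ and the subgradient inequality give
$$\langle\Delta z-\Delta r,\ \Delta r-\varepsilon_kP\Delta z\rangle\ge\chi(q_k)-\chi(\hat q_k)\ge-\chi(\hat q_k).$$
Since $\langle\Delta z-\Delta r,P\Delta z\rangle\ge-\|\Delta r\|^2/4$, it follows that
$$\langle\Delta z,\Delta r\rangle\ge(1-\varepsilon_k/4)\|\Delta r\|^2-\chi(\hat q_k).$$
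Expanding $\|\Delta z-\rho\Delta r\|^2$ for $\rho=\lambda$ and $\rho=1$ proves (2).

Taking $\chi=0$ shows that each step of (4.1) is nonexpansive. In case (1), $\hat q_k=J_M(\hat z_k-\varepsilon_kP\hat z_k+v_k)$. This point is within $\|v_k\|$ of $J_M(\hat z_k-\varepsilon_kP\hat z_k)$, which proves (1). $\square$

From now on, $V$ is a plane. We write points of $H=V\oplus V^\perp$ as $z=(s,a,w)$, with $s,a\in\mathbb R$ and $w\in V^\perp$. Put $\bar p=(1,0,0)$ and $D=\{z:\|w\|\le2\}$. We call $M=S+\partial(\iota_D+F)$ a *model operator* if:

- $F:H\to[0,\infty)$ is convex and Lipschitz, and $F(\bar p)=0$;
- $S$ is bounded and linear, $S=P^\perp SP^\perp$, and $\langle Sz,z\rangle>0$ whenever $Sz\ne0$.

**Lemma 4.3.** *Let $M$ be a model operator.*

(1) *$M$ satisfies the hypotheses of Lemma 4.1, and $Zer(M)=\{q\in D:F(q)=0,\ Sq=0\}$.*

(2) *Let $E\supset V$ be a finite-dimensional subspace with $S(E)\subset E$ and $F=F\circ P_E$. Then the $M$-orbit from $z_0=0$ and its resolvent points lie in $E$. If $\sum_k\varepsilon_k=\infty$ and $\|Pq\|$ has a unique minimizer over $Zer(M)\cap E$, then the orbit converges to it.*

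*Proof.* (1) Maximality follows from Lemmas 2.1 and 2.4. For $m\in Mq$,
$$\langle m,q-\bar p\rangle\ge\langle Sq,q\rangle+F(q)\ge0.$$
This shows that every zero belongs to the stated set, and the converse is clear. It also gives $\langle m+Pq,q-\bar p\rangle\ge\|Pq\|^2-\|Pq\|$. Since $\operatorname{dom}M\subset D$, Lemma 2.3 shows that $M+P$ is onto. Hence $P^\perp(\operatorname{Ran}M)=V^\perp$.

(2) We have $(\iota_D+F)(P_Ez)\le(\iota_D+F)(z)$. Hence the model operator defined on $E$ by the same formula has its graph inside $\operatorname{Graph}(M)$. The two resolvents therefore agree on $E$. Apply Lemma 4.1 and Theorem 3.1 in $E$. $\square$

**4.2. The counterexample and the threshold.** The construction repeats one cycle. A weak force moves the dual variable to a new unit vector and is then switched off. Next, the dual variable travels at a speed of order $t^{-1/2}$ for about $t$ steps, and finally it pushes the shadow away from the solution. Passing through ever new directions goes back to Hundal's example [14]. Shifts and random walks were used in [10] to exhibit slow Krasnosel'skiĭ–Mann iterations.

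**Theorem 4.1.** *Assume Condition (iii), $\dim H=\infty$ and $\sum_k\varepsilon_k=\infty$. Let $\mathcal T$ be an infinite set of positive integers. There exist a plane $V$, a unit vector $\bar e\in V$ and a maximally monotone $A$ such that $(A,N_V,0)$ satisfies Conditions (i) and (ii), and Algorithm 3.1 with $z_0=0$ has the following properties.*

(1) *The sequence $\{x_k\}$ lies in $V$ and has $p$ as a cluster point.*

(2) *For infinitely many $t\in\mathcal T$, there is $k\in[t,2t]$ with*
$$\min\{\langle x_k-p,\bar e\rangle,\ \langle x_k-p_{\varepsilon_k},\bar e\rangle\}\ge\frac{\lambda}{20000}\,(1+\varepsilon_t\sqrt t)^{-1/2}.$$

*Proof.* Let $\bar e=(0,1,0)$. For $n\ge1$, put
$$\sigma_n=1-2^{-n},\qquad\tau_n=\sigma_n+2^{-n-2},\qquad\theta_n=2^{-n-4}.$$
Then $\sigma_n+2\theta_n<\tau_n<\sigma_{n+1}$. Starting from $M_0=N_D$, we construct model operators
$$M_n=M_{n-1}+S_n+\partial(\eta_nf_n+\zeta_n\varphi_n+\omega_n\chi_n),$$
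where
$$f_n(z)=\big(\sigma_n-s+\theta_n|\langle w,g_n\rangle-1|\big)_+,\qquad\varphi_n(z)=(\tau_n-s)_+,$$
$$\chi_n(z)=\big(b_n(\langle w,h_n\rangle-\tfrac14)-a\big)_+.$$
Here $g_n,h_n$ are unit vectors in a finite-dimensional subspace $H_n\subset V^\perp$, and the $H_n$ are mutually orthogonal. The operator $S_n$ is positive definite on $H_n$, vanishes on $H_n^\perp$, and has norm at most $2$. We will have $0<b_n\le1$, so the three functions are $2$-Lipschitz. The weights $\eta_n,\zeta_n,\omega_n$ will lie in $(0,\delta_n]$, where $\delta_1=1/24$ and $\delta_{n+1}\le\delta_n/2$ is chosen at the end of stage $n$.

Inspecting the three functions shows that
$$0\in M_{n-1}(s,0,w)\quad\text{if }s\ge\sigma_n,\ \|w\|\le1,\ w\perp H_1,\dots,H_{n-1}.\tag{4.2}$$
Unless stated otherwise, orbits start at $z_0=0$. Suppose that $M_{n-1}$ and $\delta_n$ are given.

*Step 1. Moving the dual variable.* Choose a unit vector $g_n\in V^\perp$ orthogonal to $H_1,\dots,H_{n-1}$. Put $\eta_n=\delta_n$, $M'=M_{n-1}+\eta_n\partial f_n$ and
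$$E=V\oplus H_1\oplus\dots\oplus H_{n-1}\oplus\mathbb Rg_n.$$
By Lemma 4.3 (1), every zero of $M'$ in $E$ has the form $(s,a,\rho g_n)$ with $s\ge\sigma_n+\theta_n|\rho-1|$. By (4.2), $c_n=(\sigma_n,0,g_n)$ is a zero. Hence, by Lemma 4.3 (2), the $M'$-orbit converges to $c_n$. Fix $k_1\ge n$ such that
$$\|z'_{k_1}-c_n\|\le\delta_n,\qquad3\varepsilon_{k_1}\le\eta_n.$$

*Step 2. Switching the force off.* Choose $\zeta_n\in(0,\delta_n]$ with $\lambda k_1\zeta_n\le\delta_n$, and put $M''=M'+\zeta_n\partial\varphi_n$. By Lemma 4.2 (1), the $M''$-orbit satisfies $\|z''_{k_1}-c_n\|\le2\delta_n$.

Let $\psi(s)=\eta_n(\sigma_n-s)_++\zeta_n(\tau_n-s)_+$. For $k\ge k_1$, consider the scalar recursion
$$s_{k_1}=\sigma_n,\qquad\tilde s_k=J_{\partial\psi}((1-\varepsilon_k)s_k),\qquad s_{k+1}=s_k+\lambda(\tilde s_k-s_k).$$
We show by induction that $s_k\ge(1-2\varepsilon_{k_1})\sigma_n$ and $\tilde s_k\ge\sigma_n$. The first inequality gives $(1-\varepsilon_k)s_k\ge\sigma_n-\eta_n$, which implies the second. If $\tilde s_k\ge s_k$, then $s_{k+1}\ge s_k$. Otherwise $s_k>\sigma_n$, and $\tilde s_k\ge(1-\varepsilon_k)s_k$ gives $s_{k+1}\ge(1-2\varepsilon_k)s_k$. In both cases the first inequality persists.

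The function $\eta_nf_n+\zeta_n\varphi_n$ is at least $\psi(s)$, with equality when $w=g_n$. Together with (4.2), this shows that $(s_k,0,g_n)$, $k\ge k_1$, is an $M''$-orbit. By nonexpansiveness,
$$\|z''_k-(s_k,0,g_n)\|\le2\delta_n\qquad(k\ge k_1).$$
Lemma 4.1 and Theorem 3.1, applied on the real line, give $s_k\to\tau_n$ and hence $\tilde s_k\to\tau_n$. Fix $k_2\ge k_1$ such that $\tilde s_k\ge\sigma_n+2\theta_n$ for all $k\ge k_2$.

*Step 3. Transporting the dual variable.* For $t\in\mathcal T$, put
$$L=\lceil24\sqrt t\,\rceil,\qquad b_n=(1+\varepsilon_tL)^{-1/2},\qquad\omega_n=\frac1{200\,b_nL}.$$
Note that $\omega_n\to0$ as $t\to\infty$. Fix $t>\max\{k_2,4\}$ so large that
$$\varepsilon_t\le\zeta_n,\qquad\omega_n\le\delta_n,\qquad2\lambda k_2\big(\sqrt{2/L}+\omega_n\big)\le\delta_n,\qquad2L/\lambda+1\le t.$$

Let $\nu=\lceil\lambda(t-k_2)+1\rceil+L$. Choose $H_n\subset V^\perp$, orthogonal to the earlier subspaces, with an orthonormal basis $e_0,\dots,e_{\nu+L-1}$ such that
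$$g_n=L^{-1/2}(e_0+\dots+e_{L-1}).$$
Put $h_n=L^{-1/2}(e_\nu+\dots+e_{\nu+L-1})$. Define $Q$ on $H_n$ by $Qe_i=e_{i+1}$ for $i<\nu+L-1$ and $Qe_{\nu+L-1}=0$. Set $S_n=I-Q$ on $H_n$. It is positive definite because $\|Q\|\le1$ and $Q$ is nilpotent. This completes the definition of $M_n$.

Let $z_k^{(n)}$ be the $M_n$-orbit, with resolvent points $q_k$. The resolvent points of the $M''$-orbit lie in $E\cap D$, and $\|S_ng_n\|=\sqrt{2/L}$. Lemma 4.2 (1) therefore gives $\|z_k^{(n)}-z_k''\|\le\delta_n$ for $k\le k_2$. In particular,
$$\|z^{(n)}_{k_1}-c_n\|\le3\delta_n,\qquad\|z^{(n)}_{k_2}-(s_{k_2},0,g_n)\|\le3\delta_n\le\tfrac18.\tag{4.3}$$

On $H_n$, put
$$J=(I+S_n)^{-1}=\sum_{j\ge0}2^{-j-1}Q^j,\qquad\Phi=(1-\lambda)I+\lambda J.$$
Both are convex combinations of powers of $Q$, hence have norm at most $1$. For $k\ge k_2$, let
$$\hat z_k=(s_k,0,\Phi^{k-k_2}g_n),\qquad\hat q_k=(\tilde s_k,0,J\Phi^{k-k_2}g_n).$$
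By the choice of $k_2$, we have $f_n(\hat q_k)=0$. The argument of Step 2 then shows that $\{\hat z_k\}$ is an $(M''+S_n)$-orbit with resolvent points $\hat q_k$.

The coefficients of $J$ form a probability distribution with mean $1$ and variance $2$. Those of $\Phi$ have mean $\lambda$ and variance $3\lambda-\lambda^2\le9/4$. Thus $J\Phi^{k-k_2}=\mathbb E\,Q^{Y_k}$ for a random integer $Y_k\ge0$ with mean $m_k=\lambda(k-k_2)+1$. Its variance is at most $5t$ when $k\le2t$. Furthermore,
$$\langle Q^jg_n,h_n\rangle=\Lambda(j),\qquad\text{where }\Lambda(j)=(1-|j-\nu|/L)_+.$$
Since $\Lambda$ is $1/L$-Lipschitz,
$$|\langle\hat q_k,h_n\rangle-\Lambda(m_k)|\le\sqrt{5t}/L\le\tfrac1{10}\qquad(k_2\le k\le2t).\tag{4.4}$$
For $k\le t$ we have $\Lambda(m_k)=0$, so $\chi_n(\hat q_k)=0$. For every $k\ge k_2$ we have $\chi_n(\hat q_k)\le b_n$.

Let $\mathcal J=\{k:|m_k-\nu|\le L/8\}$. This set consists of at least $L/(4\lambda)-1\ge L/(5\lambda)$ consecutive integers, all in $(t,t+2L/\lambda]$. For $k\in\mathcal J$, Lemma 4.2 (2) with $\chi=\omega_n\chi_n$ and (4.3) give
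$$\|q_k-\hat q_k\|^2\le\tfrac1{64}+(4L+2)\omega_nb_n\le\tfrac1{64}+\tfrac1{40}<\tfrac1{16}.$$
Combining this with (4.4), we obtain
$$\langle q_k,h_n\rangle\ge\tfrac78-\tfrac1{10}-\tfrac14>\tfrac12\qquad(k\in\mathcal J).\tag{4.5}$$

*Step 4. Pushing the shadow.* Put $a_k=\langle z_k^{(n)},\bar e\rangle$. Only the functions $\chi_1,\dots,\chi_n$ depend on $a$, and they are nonincreasing in $a$. So (4.1) gives
$$a_{k+1}=(1-\lambda\varepsilon_k)a_k+\lambda\xi_k,$$
where $\xi_k\ge0$, and $\xi_k\ge\omega_n$ whenever $\chi_n(q_k)>0$. In particular, $a_k\ge0$ for all $k$.

Suppose first that $\chi_n(q_k)=0$ for some $k\in\mathcal J$. Then (4.5) gives $\langle q_k,\bar e\rangle\ge b_n/4$. Since
$$\lambda\langle q_k,\bar e\rangle=a_{k+1}+(\lambda-1)a_k\le a_{k+1}+a_k,$$
one of $a_k,a_{k+1}$ is at least $\lambda b_n/8$.

Otherwise, $\xi_k\ge\omega_n$ throughout $\mathcal J$. Using $(1-x)^j\le(1+jx)^{-1}$ for $0\le x\le1$, we find for $k=1+\max\mathcal J$ that
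$$a_k\ge\lambda\omega_n\sum_{i<|\mathcal J|}(1-\lambda\varepsilon_t)^i\ge\frac{\lambda\omega_n|\mathcal J|}{1+\lambda\varepsilon_t|\mathcal J|}\ge\frac{\omega_nL}{5(1+\varepsilon_tL)}=\frac{b_n}{1000}.$$
In either case, there is $k_3\in[t,2t]$ with
$$a_{k_3}\ge\lambda b_n/2000.\tag{4.6}$$

We end stage $n$ by choosing $\delta_{n+1}\in(0,\delta_n/2]$ such that
$$24\lambda t\,\delta_{n+1}\le\min\Big\{\delta_n,\frac{\lambda b_n}{8000}\Big\},\qquad\Big(\frac{36\,\delta_{n+1}}{\varepsilon_{2t}}\Big)^{1/2}\le\frac{\lambda b_n}{8000}.\tag{4.7}$$

*Step 5. Passing to the limit.* The operator
$$M=\bigoplus_nS_n+\partial\Big(\iota_D+\sum_n(\eta_nf_n+\zeta_n\varphi_n+\omega_n\chi_n)\Big)$$
is a model operator. Let $A$ be given by Lemma 4.1, and let $\{z_k\}$ be the $M$-orbit. Every zero of $M$ has $s\ge\sup_n\tau_n=1$, and $\bar p$ is a zero. Hence $p=\bar p$.

Fix $n$ and use the indices of stage $n$. Write $M=M_n+G$, where $G$ collects the later stages. At each point of $V\oplus H_1\oplus\dots\oplus H_n$, the operator $G$ has a value of norm at most $6\sum_{j>n}\delta_j\le12\delta_{n+1}$. By Lemma 4.2 (1), Lemma 4.3 (2) and (4.7),
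$$\|z_k-z_k^{(n)}\|\le\min\{\delta_n,\ \lambda b_n/8000\}\qquad(k\le2t).\tag{4.8}$$
By (4.3), $\|x_{k_1}-Pc_n\|\le4\delta_n$. Since $Pc_n\to p$ and $k_1\ge n$, assertion (1) follows.

Finally, let $\varepsilon=\varepsilon_{k_3}$ and $c_n'=(\tau_n,0,0)$. As $\varepsilon\le\zeta_n$, we have $-\varepsilon Pc_n'\in\zeta_n\partial\varphi_n(c_n')$. All other terms of $M_n$ take the value $0$ at $c_n'$. Thus $(M+\varepsilon P)c_n'$ contains a vector of norm at most $12\delta_{n+1}$.

Take $\bar z\in Fix(T_\varepsilon)=Zer(M+\varepsilon P)$. Then $P\bar z=p_\varepsilon$. Since $\|p_\varepsilon\|\le1$ and $\bar z\in D$, we have $\|\bar z-c_n'\|\le3$. Monotonicity of $M$ now gives
$$\varepsilon\|p_\varepsilon-Pc_n'\|^2\le36\,\delta_{n+1}.$$
By (4.7), $|\langle p_\varepsilon,\bar e\rangle|\le\lambda b_n/8000$. Together with (4.6) and (4.8), this shows that both inner products in (2) are at least $\lambda b_n/4000$ at $k=k_3$. Since $L\le25\sqrt t$, we have $b_n\ge\frac15(1+\varepsilon_t\sqrt t)^{-1/2}$. As $t>n$, assertion (2) follows. $\square$

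We can now answer the question of Section 1.

**Theorem 4.2.** *Let $\dim H=\infty$, and fix $\beta$ and parameters satisfying Condition (iii) and (3.1). The following are equivalent:*

(a) $\sqrt k\,(2-\alpha_k)\to\infty$;

(b) *$x_k\to p$ strongly, for every $z_0$ and all $A,B,C$ satisfying Conditions (i) and (ii);*

(c) *$x_k\rightharpoonup p$ weakly, for every $z_0$ and all such $A,B,C$.*

*The implication (c) $\Rightarrow$ (a) holds without (3.1). Also without (3.1), if $\sum_k\varepsilon_k=\infty$ and (a) fails, then $\{x_k\}$ has no weak limit for some such problem.*

*Proof.* Theorem 3.2 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. If $\sum_k\varepsilon_k<\infty$, take $A=B=C=0$ and $z_0\neq0$. Then
$$x_k=\prod_{j<k}(1-\lambda\varepsilon_j)\,z_0$$
has a nonzero limit, whereas $p=0$. If $\sum_k\varepsilon_k=\infty$, choose an infinite set $\mathcal T$ on which $\varepsilon_t\sqrt t$ is bounded. In Theorem 4.1, the sequence $\langle x_k-p,\bar e\rangle$ then has $0$ as a cluster point and a positive upper limit. So $\{x_k\}$ has no weak limit. $\square$

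**Corollary 4.1.** *Assume Condition (iii).*

(1) *If $0<\dim H<\infty$, then statement (b) above holds if and only if $\sum_k(2-\alpha_k)=\infty$.*

(2) *If $\dim H=\infty$, (3.1) holds and $\sum_k\varepsilon_k=\infty$, then the second estimate in (3.7) is sharp: for some problem satisfying Conditions (i) and (ii),*
$$\limsup_{k\to\infty}\,(1+\varepsilon_k\sqrt k)\,\|x_k-p_{\varepsilon_k}\|^2>0.$$

*Proof.* For (1), use Theorem 3.1 and the example $A=B=C=0$. For (2), condition (3.1) gives $\inf_t\varepsilon_{2t}/\varepsilon_t>0$, so Theorem 4.1 applies. $\square$

**Remark 4.1.** For the problem of Theorem 4.1, the algorithm with $\alpha_k\equiv2$ has a shadow sequence that converges in norm, because it converges weakly [1, 18] and lies in a plane. Below the threshold, the regularization therefore destroys a convergence that the original method has.

**Remark 4.2.** We do not characterize the parameter sequences that satisfy (a) but violate (3.1). The operator $A$ in Theorem 4.1 is not claimed to be a subdifferential, so the necessity of (a) concerns general monotone inclusions. The inertial algorithm of [21] is not treated.

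## 5. EXAMPLES

**Example 5.1.** Let $c>0$, and let $j=k+k_0$ with $k_0$ large enough for Condition (iii). Every sequence in Table 1 is regular. The entries follow from Theorem 3.2, Theorem 4.2 and Corollary 4.1.

TABLE 1. Worst-case behavior of $\{x_k\}$ under Conditions (i) and (ii)

| $2-\alpha_k$ | $0<\dim H<\infty$ | $\dim H=\infty$ | Worst-case order of $\lVert x_k-p_{\varepsilon_k}\rVert$ when $\dim H=\infty$ |
|---|---|---|---|
| $c\,j^{-q}$, $0<q<\frac12$ | converges to $p$ | converges strongly to $p$ | $k^{-(1-2q)/4}$ |
| $c\,j^{-1/2}\log j$ | converges to $p$ | converges strongly to $p$ | $(\log k)^{-1/2}$ |
| $c\,j^{-q}$, $\frac12\le q\le1$ | converges to $p$ | may have no weak limit | $1$ |
| $c\,j^{-q}$, $q>1$ | may miss $p$ | may miss $p$ | $1$ |

**Example 5.2.** Shrinking the whole variable $z_k$, as in [4], avoids the threshold but selects a different point. Let $H=\mathbb R$ and
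$$A=N_{[-1,1]}-2/\gamma,\qquad B\equiv2/\gamma,\qquad C=0.$$
The solution set is $[-1,1]$, so $p=0$. Here $J_{\gamma B}z=z-2$ and $Fix(T_0)=[1,3]$. The shadow of the least norm fixed point is $-1$, and this is the limit given by [4, Theorem 10]. By Theorem 3.1, Algorithm 3.1 converges to $0$ whenever $\sum_k(2-\alpha_k)=\infty$.
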